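\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newenvironment{steps}
  {\begin{enumerate}[label={\textbf{\arabic*)}}, wide, labelindent=0pt]}
  {\end{enumerate}}
\newcommand{\mc}{\mathcal}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\renewcommand{\vec}[1]{\boldsymbol{\mathbf{#1}}}
\newcommand{\dm}{d_{\vec m}}
\newcommand{\ds}{d_\star}
\newcommand{\rem}{\operatorname{rem}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{define}{Definition}

\title{The H\"older Exponent of Smooth Graph Random Neural Features\\
Is Quadratic in the Number of Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Random Neural Features (GRNF), introduced by Zambon, Alippi and Livi, compare two attributed graphs through the root mean squared difference $d_P$ of a random invariant network. Their main theorem says that $d_P$ is positive on non-isomorphic graphs, but not how small it can be. For directed graphs with $n$ nodes and bounded real attributes, we prove the uniform bound $d_P\ge c\,\ds^{\alpha_n}$, where $\ds$ is the graph matching distance and
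\[
n(n-2)/4\le\alpha_n\le(80+o(1))\,n^2 .
\]
The exponent $\alpha_n$ is exact for the standard sigmoid features, and no smooth invariant embedding has a smaller one. Moreover, $2n^2+1$ sampled features of tensor order at least $n$ almost surely reproduce $d_P$ up to constant factors, on all pairs of graphs at once. The main ingredient is a quadratic degree bound for polynomial interpolation on an orbit that remains well conditioned when points of the orbit collide.
\end{abstract}

\section{Introduction}

A vector representation of graphs should ignore the order of the nodes and keep non-isomorphic graphs apart. With real attributes, the second requirement is a quantitative one. A representation stored with finite precision tells two graphs apart only if their images are far enough from each other.

\citet{zambon} build a representation from invariant networks $\psi(\,\cdot\,;\vec w)$ with one hidden layer and random parameters $\vec w\sim P$. Their main theorem states that
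\begin{equation}\label{eq:dP}
d_P(g_1,g_2)=\Big(\EE_{\vec w\sim P}\big[(\psi(g_1;\vec w)-\psi(g_2;\vec w))^2\big]\Big)^{1/2}
\end{equation}
is a metric when $P$ has full support. They also estimate $d_P^2$ by sampling, for one pair of graphs and with an additive error. Neither result relates $d_P$ to the amount by which the graphs differ. \citet{davidson} showed that this matters already for multisets of $n$ numbers. There, a difference of size $t$ may change a smooth network by only $O(t^n)$.

We determine the order of the corresponding exponent for graphs. Let $\ds$ be the Euclidean distance between attribute matrices after the best relabelling of the nodes. We prove two theorems.
\begin{itemize}
\item Theorem~\ref{theo:holder} replaces the positivity of $d_P$ with the inequality $d_P\ge c\,\ds^{\alpha_n}$, valid for all graphs with $n$ nodes, where $\alpha_n=\Theta(n^2)$. For smooth features, the exponent cannot be lowered.
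\item Theorem~\ref{theo:finite} shows that $2n^2+1$ analytic random features satisfy the same inequality. With probability one, their Euclidean distance is within constant factors of $d_P$ on every pair of graphs.
\end{itemize}
Section~\ref{sec:gnf} recalls the features and introduces an auxiliary distance. Sections~\ref{sec:dist} and~\ref{sec:grnf} state the theorems and explain their proofs. Section~\ref{sec:related} discusses earlier work. The algebraic core of the argument is in Appendix~\ref{app:degree}, and the other proofs are in Appendix~\ref{app:proofs}.

\section{Notation}

Fix $n\ge3$, and let $N=n^2$ and $r=2N^2$. A graph is represented by a matrix $\vec A\in\Omega=[-1,1]^{n\times n}$, with node attributes on the diagonal and edge attributes elsewhere. A permutation $\pi\in S_n$ acts by $(\pi\star\vec A)_{ij}=\vec A_{\pi(i)\pi(j)}$. We identify the graph space $\mc G(n)$ with the set of orbits $[\vec A]$, and call a function of $\vec A$ \emph{invariant} if it is constant on orbits. The \emph{matching distance} is
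\[
\ds(\vec A,\vec B)=\min_{\pi\in S_n}|\vec A-\pi\star\vec B|_2 .
\]
Matrix norms are taken entrywise, and smooth means $C^\infty$. The norm $\|f\|_{C^r}$ is the largest absolute value on $\Omega$ of a partial derivative of $f$ of order at most $r$.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on $n$, on the activations and on $P$, but never on the graphs. Asymptotic notation in $n$ hides only absolute constants.

\section{Graph neural features}\label{sec:gnf}

We use the features of \citet{zambon} without modification.

\begin{define}[Graph neural feature]
Given activations $\rho_e,\rho_i:\R\to\R$, the feature with parameters $\vec w=(k,\vec\theta_F,\vec\theta_H)$ is
\[
\psi(\,\cdot\,;\vec w)=\rho_i\circ H_k(\,\cdot\,;\vec\theta_H)\circ\rho_e\circ F_{2,k}(\,\cdot\,;\vec\theta_F).
\]
Here $F_{2,k}$ is an affine equivariant map from matrices to order-$k$ tensors, and $H_k$ is an affine invariant functional. The Euclidean space of parameters with a given order $k$ is denoted by $\mc W_k$.
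\end{define}

The affine maps are written in the bases of \citet{maron}, so each weight depends only on the pattern of equalities among its indices. Writing $\vec\theta_H=(\vec s,b')$, we have
\begin{equation}\label{eq:psi}
\psi(\vec A;\vec w)=\rho_i\big(\langle\vec s,\vec u(\vec A;\vec\theta_F)\rangle+b'\big).
\end{equation}
The vector $\vec u$ has a component for each partition $\gamma$ of $\{1,\dots,k\}$. It is the sum of the activated hidden entries whose multi-index has equality pattern $\gamma$.

Suppose that $k\ge n$ and that $\gamma$ has exactly $n$ blocks. The multi-indices with pattern $\gamma$ then correspond to the permutations of the nodes, and each input index equals the value of exactly one block. The component of $\vec u$ associated with $\gamma$ is therefore
\begin{equation}\label{eq:orbit-sum}
u_{\vec V,b}(\vec A)=\sum_{\pi\in S_n}\rho_e\big(\langle\vec V,\pi\star\vec A\rangle+b\big),
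\end{equation}
where $\vec V\in\R^{n\times n}$ and $b\in\R$ consist of $N+1$ distinct coordinates of $\vec\theta_F$.

The derivatives of \eqref{eq:orbit-sum} at $\vec V=0$ are multiples of the moments of the orbit. This suggests an auxiliary distance.

\begin{define}[Moment distance]
For $a\in\{0,\dots,2N-1\}^{n\times n}$, let
\[
m_a(\vec A)=\frac1{n!}\sum_{\pi\in S_n}\prod_{i,j}(\pi\star\vec A)_{ij}^{a_{ij}} .
\]
Collect these numbers in a vector $\vec m(\vec A)$, and set $\dm(\vec A,\vec B)=|\vec m(\vec A)-\vec m(\vec B)|_2$.
\end{define}

Since $\vec m$ is invariant and Lipschitz on $\Omega$, we have $\dm\le C\ds$. No smooth invariant function separates graphs better than the moments do.

\begin{lemma}\label{lem:smooth}
For every smooth invariant $f:\R^{n\times n}\to\R$ and all $\vec A,\vec B\in\Omega$,
\[
|f(\vec A)-f(\vec B)|\le C\,\|f\|_{C^r}\,\dm(\vec A,\vec B),
\]
where $C$ depends only on $n$.
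\end{lemma}

\section{A H\"older bound for the graph distance}\label{sec:dist}

We consider three assumptions.
\begin{enumerate}[label=(\textbf{A\arabic*})]
\item\label{a:rho} Both activations are continuous, $\rho_i$ is not constant, and $\rho_e$ is not a polynomial.
\item\label{a:P} For some $k\ge n$, the support of $P$ contains $\mc W_k$. In addition, either both activations are smooth, or $P$ has a positive continuous density on $\mc W_k$.
\item\label{a:mom} Both activations are smooth and $\EE_{\vec w\sim P}\|\psi(\,\cdot\,;\vec w)\|_{C^r}^2<\infty$.
\end{enumerate}

\begin{theorem}\label{theo:holder}
There is a number $\alpha_n$, depending only on $n$, with
\begin{equation}\label{eq:alpha}
\frac{n(n-2)}4\le\alpha_n\le(80+o(1))\,n^2
\end{equation}
and with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under \ref{a:rho} and \ref{a:P}, for all $g_1,g_2\in\mc G(n)$,
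\[
d_P(g_1,g_2)\ge c\,\ds(g_1,g_2)^{\alpha_n}.
\]
\item Under \ref{a:mom}, we have $d_P\le C\ds$, and no inequality $d_P\ge c\,\ds^{\alpha}$ with $\alpha<\alpha_n$ holds on $\mc G(n)$.
\item No smooth invariant map $\Phi:\R^{n\times n}\to\R^M$, for any $M$, satisfies $|\Phi(g_1)-\Phi(g_2)|_2\ge c\,\ds(g_1,g_2)^\alpha$ on $\mc G(n)$ with $\alpha<\alpha_n$.
\end{enumerate}
\end{theorem}

Part (i) allows every continuous squashing function $\rho_e$, and also the ReLU, when the weights are Gaussian. It needs only one tensor order, for instance $k=n$. Part (iii) applies to smooth networks of any depth.

All three assumptions hold for the choice suggested by \citet{zambon}: sigmoid activations, a Poisson order and Gaussian weights, which we take to be standard. To check \ref{a:mom}, note that an order-$k$ feature has $n^k$ hidden entries. Each has $N+1$ Gaussian input coefficients and one Gaussian output coefficient. The derivatives of the sigmoid are bounded, so the expectation conditional on $k$ is at most $Cn^{2rk}$. This is summable against a Poisson law.

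The proof shows that $d_P$ is comparable with $\dm$, which reduces the theorem to the next statement.

\begin{proposition}\label{prop:moment}
There is a least exponent $\alpha_n$ for which $\dm\ge c\,\ds^{\alpha_n}$ on $\mc G(n)$, and it satisfies \eqref{eq:alpha}.
\end{proposition}

The difficult part is the upper bound on $\alpha_n$. Suppose that $\vec A$ is at distance $t$ from $[\vec B]$. We construct a polynomial that equals $1$ at $\vec A$, vanishes on $[\vec B]$, and has coefficients at most $Ct^{-D}$, with $D=O(n^2)$. Averaging its square over $S_n$ and applying Lemma~\ref{lem:smooth} gives $\alpha_n\le2D$.

The polynomial is built by taking the points of $[\vec B]$ in order of their distance from $\vec A$. For each point we multiply by a linear factor and then bring the degree back to $D$ by interpolation. The interpolation must have bounded coefficients even when $\vec B$ is nearly symmetric at many different scales. We therefore need a degree bound for limits of orbits, in which points have collided. Such a limit is described by an algebra with nilpotent elements, and the required bound is Proposition~\ref{prop:degree}.

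\section{Graph random neural features}\label{sec:grnf}

Given independent samples $\vec w_1,\dots,\vec w_M$ from $P$, the GRNF map is
\[
\vec z(g)=M^{-1/2}\big[\psi(g;\vec w_1),\dots,\psi(g;\vec w_M)\big]^\top .
\]
An additive estimate of $d_P$ says nothing about pairs whose distance is below the error. The next estimate is multiplicative.

\begin{theorem}\label{theo:finite}
Assume \ref{a:rho} with real-analytic activations, and let the law of $(\vec\theta_F,\vec\theta_H)$ given $k$ be absolutely continuous. Almost surely, if at least $2n^2+1$ of the sampled features have order $k\ge n$, then
\[
c\,\dm(g_1,g_2)\le|\vec z(g_1)-\vec z(g_2)|_2\le C\,\dm(g_1,g_2)\qquad\forall\,g_1,g_2\in\mc G(n),
\]
with constants that depend also on the sample. In particular, $|\vec z(g_1)-\vec z(g_2)|_2\ge c\,\ds(g_1,g_2)^{\alpha_n}$. If \ref{a:P} and \ref{a:mom} hold too, then $\dm$ can be replaced by $d_P$ in both inequalities.
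\end{theorem}

Thus, knowing $\vec z(g)$ up to an error $\varepsilon$ determines $g$ up to an error $C\varepsilon^{1/\alpha_n}$ in matching distance. The proof considers the directions of the differences $\vec m(\vec A)-\vec m(\vec B)$ together with their limits. These form a compact set of dimension at most $2n^2$. Almost surely, no such direction is missed by all of the $2n^2+1$ features.

\section{Related work}\label{sec:related}

The metric theorem of \citet{zambon} rests on the separation result of \citet{keriven}. The use of a hidden layer indexed by the whole group, as in \eqref{eq:orbit-sum}, appears in \citet{ravanbakhsh}. \citet{dym} and \citet{amir} obtain injectivity from generic features whose number is twice the dimension plus one. The proof of Theorem~\ref{theo:finite} uses their dimension count, applied to limits of secant directions.

The closest work on stability is by \citet{davidson}, who call an inequality like Theorem~\ref{theo:holder}(i) a lower H\"older bound in expectation. For sum-based networks on multisets, they find the exponent $3/2$ for the ReLU and the lower bound $n$ for smooth activations. For smooth message-passing networks they also prove lower bounds. Without smoothness, bi-Lipschitz invariant embeddings exist; see \citet{cahill} and \citet{blumsmith}. The smoothness in parts (ii) and (iii) of Theorem~\ref{theo:holder} is thus a real restriction.

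On the algebraic side, the regularity of lifts over invariants is controlled by the degrees of generators of the invariant ring \citep{parusinski}. For graphs, the classical bound on these degrees is $O(n^4)$ \citep{gobel,thiery}. Computations of \citet{thiery} suggest a quadratic bound, which we neither assume nor prove. \citet{hordan} give upper and lower bounds for the degree of separating invariants of point clouds, and their upper bound yields $O(n^3)$ for weighted graphs. Separation by low-degree polynomials does not by itself give a comparable H\"older exponent. For example, the cubic map
\[
(x_1,\dots,x_l)\mapsto(x_2-x_1^3,\ \dots,\ x_l-x_{l-1}^3,\ x_l^3)
\]
is injective on $\R^l$, but its exponent is at least $3^l$. We know of no earlier $O(n^2)$ bound on the exponent of a smooth graph embedding.

Several of our tools are classical. Limits of orbits are the points of the Hilbert scheme studied by \citet{ito}, and passing to leading forms is the method of \citet{garsia}. Appendix~\ref{app:degree} starts from Macaulay's construction of an algebra from a linear functional. Lemma~\ref{lem:smooth} is an elementary relative of the theorem of \citet{schwarz}, and Newton interpolation is used for moment comparison by \citet{wu}. The lower bound in \eqref{eq:alpha} combines two known devices: the rescaling argument of \citet{davidson}, and the fact that a cyclic symmetry of large order makes low-degree invariants constant along a circle.

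\section{Conclusions and future work}

Sigmoid GRNF separate graphs as well as any smooth invariant map, up to constant factors, and their H\"older exponent has order $n^2$. A sample of $2n^2+1$ features of order $n$ already achieves this exponent.

These results concern stability rather than computation. Features of order $n$ are expensive, and the constants $c$ come from compactness arguments and are not explicit. It remains to bound these constants and to find the leading coefficient of $\alpha_n$.

\appendix

\section{A degree bound for limits of orbits}\label{app:degree}

Let $\mc R=\R[x_{ij}:1\le i,j\le n]$. A subscript $d$ on a graded algebra denotes its part of degree $d$. A \emph{line} is the set of variables in one row or one column of $(x_{ij})$. There are $2n$ lines, each variable lies on two of them, and two lines share at most one variable.

For a line $L$, let $\mc S_L$ be the algebra generated by the elementary symmetric polynomials $e_1,\dots,e_n$ of its variables. Each $y\in L$ satisfies $y^n-e_1y^{n-1}+\dots\pm e_n=0$, so
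\begin{equation}\label{eq:integral}
\mc S_L[y]=\mc S_L+y\mc S_L+\dots+y^{n-1}\mc S_L .
\end{equation}

\begin{proposition}\label{prop:degree}
There is a positive integer $D\le(40+o(1))n^2$, depending only on $n$, with the following property. If a homogeneous ideal $J\subseteq\mc R$ satisfies
\begin{equation}\label{eq:dims}
\dim\mc R/J\le n!,\qquad\dim(\mc S_L+J)/J\le n\quad\text{for every line }L,
\end{equation}
then $J$ contains every monomial of degree $D$.
\end{proposition}

\begin{proof}
The first inequality in \eqref{eq:dims} shows that $D=n!$ always works, so assume $n\ge8$. Suppose that some monomial of degree $\ell$ is outside $J$. We prove that $\ell\le40n^2+O(n^{11/6}\log^2n)$. The symbols introduced below are local to this proof.

\begin{steps}
\item \emph{Reduction.}
Choose a nonzero linear functional $\lambda$ on $\mc R$ that vanishes on $J$ and on $\mc R_d$ for all $d\ne\ell$. Set
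\[
\overline{\mc R}=\mc R/\{f:\lambda(f\mc R)=0\},
\]
a nonzero graded quotient of $\mc R/J$. Suppose that a nonzero homogeneous $q\in\overline{\mc R}$ is annihilated by every variable. Then $qf=f(0)q$ for all $f$, so $\lambda(q)\ne0$ and $\deg q=\ell$.

We construct such an element. Starting from the \emph{state} $q=1$, we repeatedly multiply $q$ by homogeneous polynomials, always keeping it nonzero in $\overline{\mc R}$. The \emph{cost} of a multiplication is the degree of the multiplier. A variable $y$ is \emph{live} if $yq\ne0$, and \emph{dead} otherwise. Dead variables stay dead. Once all variables are dead, the total cost equals $\ell$.

We track $\dim q\mc R\in[1,n!]$ and, for each line $L$, the quantities
\[
v_L(q)=\dim q\mc S_L,\qquad
U_L(q)=\sum_{d\ge0}\dim\big(q(\mc S_L)_d\big)\,\tau^d,\qquad\text{where }\tau=n^{-1/(3n)} .
\]
Both lie in $[1,n]$. None of these quantities increases when $q$ is replaced by a multiple.

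\item \emph{A dimension inequality.}
Let $\mc B\subseteq\mc R$ be a subalgebra, let $f\in\mc B$ and let $s\ge0$. Multiplication by $f$ maps each quotient $f^jq\mc B/f^{j+1}q\mc B$ onto the next one. The dimensions of these quotients sum to at most $\dim q\mc B$, so
\begin{equation}\label{eq:layer}
\dim\big(f^sq\mc B/f^{s+1}q\mc B\big)\le\frac{\dim q\mc B}{s+1}.
\end{equation}
If $q'=hf^sq$ with $h\in\mc R$, and $fq'=0$, then multiplication by $h$ maps this quotient onto $q'\mc B$. Hence
\begin{equation}\label{eq:drop}
q'\in f^sq\mc R\ \text{ and }\ fq'=0\quad\Longrightarrow\quad\dim q'\mc B\le\frac{\dim q\mc B}{s+1}.
\end{equation}

\item \emph{Elementary moves.}
Put $\mu=\lceil\sqrt n\,\rceil$ and $T=5n$. A \emph{cleaning move} is available if there are a variable $y$, a homogeneous $h$ of degree at most $T$, and an integer $s\in[\mu,T]$ such that
\[
y^shq\ne0,\qquad y^{s+1}hq=0 .
\]
The move replaces $q$ by $y^shq$. It costs at most $10n$ and, by \eqref{eq:drop}, divides $\dim q\mc R$ by at least $\sqrt n$. Since $n!\le n^n$, the whole construction contains at most $2n$ cleaning moves. Their total cost is at most $20n^2$.

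To \emph{visit} a variable $y$, first perform cleaning moves until none is available. Then there are two cases.
\begin{itemize}
\item If $y^\mu q=0$, multiply $q$ by the highest power of $y$ that keeps it nonzero. We say that $y$ is \emph{discarded}. It is now dead.
\item If $y^\mu q\ne0$, multiply $q$ by $y^\mu$. We say that $y$ is \emph{retained}.
\end{itemize}
A discard of positive cost costs less than $\mu$ and at least halves $\dim q\mc R$. All discards together therefore cost at most $\mu\log_2n!$.

Immediately after $y$ is retained, the new state $q$ satisfies
\begin{equation}\label{eq:cancel}
yhq=0\ \Longrightarrow\ hq=0\qquad\text{for all homogeneous $h$ with }\deg h\le T .
\end{equation}
Otherwise, a cleaning move with $s=\mu$ would have been available just before the multiplication. Also, a variable with $y^nq=0$ cannot be retained, because a cleaning move with $h=1$ would be available.

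A \emph{sweep} of a line visits each of its variables once. Every variable of the line that is live after a sweep was retained during that sweep.

\item \emph{The construction.}
We process the lines one at a time. The next line $L$ is always one that minimizes $v_L(q)$ among the unprocessed lines. Write $q_{\rm in}$ and $q_{\rm out}$ for the states before and after its processing.

First sweep $L$, and let $\Delta_L$ be the number of variables retained in this opening sweep. Then, while some elementary symmetric polynomial $e_j$ of $L$, with $j\ge1$, has $e_jq\ne0$, perform a \emph{round}. Let $k$ be the largest such index, put $f=e_k$, and do the following:
\begin{enumerate}[label=(\alph*)]
\item multiply $q$ by $f$;
\item sweep $L$;
\item multiply $q$ by $f^m$, where $m\ge0$ is the largest exponent that keeps it nonzero.
\end{enumerate}
By \eqref{eq:drop}, a round divides $v_L$ by at least $m+2$. Thus
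\begin{equation}\label{eq:rounds}
\prod_{\text{rounds of }L}(m+2)\le v_L(q_{\rm in})\le n,
\end{equation}
and there are at most $\log_2n$ rounds. After them, $y^nq=0$ for all $y\in L$. We finish with one more sweep, which retains nothing and leaves every variable of $L$ dead.

Call a round \emph{long} if $m\ge\sqrt{8n}$. By \eqref{eq:rounds}, a line has at most one long round. After the opening sweep, $L$ has at most $\Delta_L$ live variables. Hence every round has $k\le\Delta_L$ and retains at most $\Delta_L$ variables. Apart from cleaning moves, discards and step (c) of long rounds, the total cost is at most
\begin{equation}\label{eq:small}
\Big(\mu+\big(1+\mu+\sqrt{8n}\big)\log_2n\Big)\sum_L\Delta_L .
\end{equation}

\item \emph{Few variables are retained.}
Suppose that $y$ is retained in the opening sweep of $L$, and let $q$ be the state immediately afterwards. Let $L'$ be the other line through $y$, and put $\mc B=\mc S_{L'}[y]$. Define
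\[
b_d=\dim q\mc B_d,\qquad c_d=\dim\big(q\mc B_d/yq\mc B_{d-1}\big),
\]
with $\mc B_{-1}=0$. By \eqref{eq:cancel}, $c_d=b_d-b_{d-1}$ for $d\le T$. Since $\mc B=\mc S_{L'}+y\mc B$, we obtain
\[
b_T+\sum_{d>T}c_d=\sum_{d\ge0}c_d\le v_{L'}(q)\le n .
\]
The state $q_{\rm out}$ is a multiple of $q$ annihilated by $y$, so $\dim q_{\rm out}(\mc S_{L'})_d\le c_d$. Summation by parts and \eqref{eq:integral} give
\begin{align*}
U_{L'}(q_{\rm out})\le\sum_{d\ge0}c_d\tau^d
&=(1-\tau)\sum_{d\le T}b_d\tau^d+b_T\tau^{T+1}+\sum_{d>T}c_d\tau^d\\
&\le(1-\tau)(1+\tau+\dots+\tau^{n-1})\,U_{L'}(q)+n\tau^T\\
&=(1-n^{-1/3})\,U_{L'}(q)+n^{-2/3}.
\end{align*}
As $n\ge8$ and $1\le U_{L'}(q)\le U_{L'}(q_{\rm in})$, it follows that
\[
U_{L'}(q_{\rm out})\le\big(1-\tfrac12n^{-1/3}\big)\,U_{L'}(q_{\rm in}).
\]
For a fixed $L'$, this can happen for at most $2n^{1/3}\ln n$ lines $L$. Therefore $\sum_L\Delta_L\le4n^{4/3}\ln n$, and \eqref{eq:small} is $O(n^{11/6}\log^2n)$.

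\item \emph{Divisibility in a long round.}
Consider a long round of $L$ with $km\ge8n$, and let $q_1$ be the state before step (c). We claim that every $y\in L$ that is live at $q_1$ satisfies
\begin{equation}\label{eq:divisible}
f^mq_1\in y^{2n}q_1\mc R .
\end{equation}
Put $\mc S=\mc S_L$ and $\mc B=\mc S[y]$. Let $e'_j$ be the elementary symmetric polynomials of $L\setminus\{y\}$, with $e'_0=1$ and $e'_n=0$. The identities $e_j=e'_j+ye'_{j-1}$ show that every $e'_j$ lies in $\mc B$.

The variable $y$ was retained in step (b). Let $q$ be the state immediately afterwards. We have $e_jq=0$ for all $j>k$. If also $e'_jq=0$, then $ye'_{j-1}q=0$, and \eqref{eq:cancel} gives $e'_{j-1}q=0$. Descending from $j=n$, we find $e'_kq=0$. Consequently
\begin{equation}\label{eq:f-y}
fq_1=ye'_{k-1}q_1 .
\end{equation}

Now let $q_2=f^{\lfloor m/2\rfloor}q_1$ and $E=q_2\mc S/fq_2\mc S$. By \eqref{eq:layer} and $m^2\ge8n$,
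\[
\eta:=\dim E\le2n/m\le m/4 .
\]
Any product of $\eta$ of the generators $e_j$ annihilates $E$. Otherwise, its partial products would give $\eta+1$ nonzero elements of $E$ of different degrees.

Take $d\ge km/4$ and a product of the $e_j$ of total degree $d$. If it contains some $e_j$ with $j>k$, it annihilates $q_2$. If not, it has at least $\eta$ factors and annihilates $E$. With \eqref{eq:f-y}, this gives
\[
q_2\mc S_d\subseteq fq_2\mc S_{d-k}\subseteq yq_2\mc B_{d-1}.
\]
Since $\mc B_d=\mc S_d+y\mc B_{d-1}$, we conclude that $q_2\mc B_d=yq_2\mc B_{d-1}$ for all $d\ge km/4$. Finally, $f^mq_1$ lies in $q_2\mc B_{d_0}$, where $d_0=k\lceil m/2\rceil\ge km/4+2n$. Applying the last equality $2n$ times proves \eqref{eq:divisible}.

\item \emph{The cost of long rounds.}
Step (c) costs $km$. The long rounds with $km<8n$ contribute at most $2n\cdot8n=16n^2$.

Consider a long round with $km\ge8n$. Since $fq_1\ne0$, at least $k$ variables of $L$ are live at $q_1$. Let $y$ be one of them, and let $L'$ be the other line through $y$. By \eqref{eq:divisible}, $q_{\rm out}$ is a multiple of $y^{2n}q_{\rm in}$, and $yq_{\rm out}=0$. Then \eqref{eq:drop} and \eqref{eq:integral} give
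\[
v_{L'}(q_{\rm out})\le\frac{\dim q_{\rm in}\mc S_{L'}[y]}{2n+1}\le\tfrac12\,v_{L'}(q_{\rm in}).
\]
The line $L'$ is unprocessed, because it contains a live variable. By \eqref{eq:rounds} and the choice of $L$,
\[
m\le v_L(q_{\rm in})\le v_{L'}(q_{\rm in})\le2\big(v_{L'}(q_{\rm in})-v_{L'}(q_{\rm out})\big).
\]
This holds for at least $k$ different lines $L'$. Hence $km$ is at most twice the decrease of $\sum_{L'}v_{L'}$ during the processing of $L$. That sum never increases and starts at no more than $2n^2$, so these rounds contribute at most $4n^2$.

When all lines have been processed, all variables are dead. Adding the costs gives
\[
\ell\le20n^2+16n^2+4n^2+\mu\log_2n!+O(n^{11/6}\log^2n),
\]
which is the required bound.\qedhere
\end{steps}
\end{proof}

\section{Proofs}\label{app:proofs}

Below, $e$ ranges over the $N$ matrix positions. We use three standard facts of semialgebraic geometry \citep{bcr}. The closure of a semialgebraic set is semialgebraic and has the same dimension. A semialgebraic set is a finite union of smooth manifolds of at most that dimension. A positive semialgebraic function on $(0,t_0)$ is asymptotic to $ct^\alpha$ as $t\to0$, for some $c>0$ and some rational $\alpha$.

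\subsection{Proof of Lemma~\ref{lem:smooth}}

List the entries of $\vec A$ and $\vec B$ as $t_0,\dots,t_{2N-1}$, keeping repetitions. Apply Newton interpolation at these nodes in each of the $N$ variables. This gives a polynomial
\[
\sum_ac_a(f;\vec A,\vec B)\,x^a,\qquad a\in\{0,\dots,2N-1\}^{n\times n},
\]
that agrees with $f$ on the grid $\{t_0,\dots,t_{2N-1}\}^{n\times n}$. The grid contains both orbits. Averaging over them and using the invariance of $f$ gives
\begin{equation}\label{eq:newton}
f(\vec A)-f(\vec B)=\sum_ac_a(f;\vec A,\vec B)\big(m_a(\vec A)-m_a(\vec B)\big).
\end{equation}
The Hermite--Genocchi formula expresses a divided difference as
\[
\varphi[t_0,\dots,t_j]=\int_{\sigma_l\ge0,\ \sum_l\sigma_l\le1}\varphi^{(j)}\Big(t_0+\sum_{l=1}^j\sigma_l(t_l-t_0)\Big)\,d\sigma .
\]
Hence each $c_a$ is a finite sum of integrals, over fixed compact domains, of derivatives of $f$ of order at most $r$. These integrals are multiplied by polynomials in $(\vec A,\vec B)$, and the derivatives are evaluated in $\Omega$. Thus $|c_a|\le C\|f\|_{C^r}$, and the lemma follows from \eqref{eq:newton}.\qed

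\subsection{Proof of Proposition~\ref{prop:moment}}

Let $D$ be as in Proposition~\ref{prop:degree}. For a polynomial $f=\sum_af_a(x-\vec A)^a$ and $t>0$, put
\[
\|f\|_{\vec A,t}=\sum_a|f_a|\,t^{|a|}.
\]
This norm is submultiplicative. We first prove the interpolation statement used in the construction.

\begin{lemma}\label{lem:interp}
There is a constant $C$, depending only on $n$, with the following property. For all $\vec A,\vec B\in\Omega$, all $t>0$ and every polynomial $f$ of degree at most $D$, there is a polynomial $p$ of degree less than $D$ such that
\[
p=f\ \text{ on }\ Y=\{\vec X\in[\vec B]:|\vec X-\vec A|_\infty\le t\},\qquad\|p\|_{\vec A,t}\le C\|f\|_{\vec A,t}.
\]
\end{lemma}

\begin{proof}
Steps 1--3 treat the case $\vec A=0$, $t=1$, in which $Y=[\vec B]$.
\begin{steps}
\item Suppose that no constant works in this case. Then there are $\vec B_s\in\Omega$ and polynomials $f_s$, of degree at most $D$ and norm one, that have no interpolant of degree less than $D$ and norm at most $s$.

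Let $\mc Q\subset\mc R$ be the space of polynomials of degree less than $N$ in each variable, with the monomials as an orthonormal basis. Put $\chi_s(y)=\prod_e(y-(\vec B_s)_e)$. Let $\rem_s:\mc R\to\mc Q$ be the remainder modulo all the monic polynomials $\chi_s(x_e)$. This map is linear and $S_n$-equivariant, and it preserves values on $[\vec B_s]$. Let $\Pi_s$ be the orthogonal projection of $\mc Q$ onto the subspace $\mc I_s$ of polynomials vanishing on $[\vec B_s]$.

Pass to a subsequence along which $\vec B_s\to\vec B$ and $\Pi_s\to\Pi$. Then $\Pi$ is the orthogonal projection onto a subspace $\mc I$. On polynomials of any bounded degree, $\rem_s$ converges to the remainder map $\rem$ associated with $\vec B$.

\item Each $\mc I_s$ is stable under $S_n$ and under the maps $h\mapsto\rem_s(x_eh)$. In the limit, $\mc I$ is stable under $S_n$ and under $h\mapsto\rem(x_eh)$. Therefore $J=\rem^{-1}(\mc I)$ is an $S_n$-stable ideal, and $\mc R/J\cong\mc Q/\mc I$ as representations.

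Let $\Gamma$ be a subgroup of $S_n$. The space $\mc Q/\mc I_s$ embeds equivariantly in the functions on $[\vec B_s]$, so its $\Gamma$-fixed part has dimension at most $[S_n:\Gamma]$. This dimension is the trace of $\mathrm{Id}-\Pi_s$ composed with averaging over $\Gamma$. Taking limits of traces gives
\[
\dim(\mc R/J)^\Gamma\le[S_n:\Gamma].
\]
Let $J^*$ be the ideal of top-degree forms of elements of $J$. Then $\mc R/J^*$ is the associated graded algebra of $\mc R/J$. By complete reducibility, the two are isomorphic as representations. Take $\Gamma$ to be the trivial group, and then the stabilizer of a node $i$. The latter fixes the symmetric polynomials of row $i$ and those of column $i$. Hence $J^*$ satisfies \eqref{eq:dims}, and Proposition~\ref{prop:degree} yields $\mc R=\mc R_{<D}+J$.

\item It follows that the linear map
\[
\mc R_{<D}\oplus\mc Q\to\mc Q,\qquad(p,h)\mapsto\rem(p)+\Pi h,
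\]
is onto. For large $s$, the nearby maps $(p,h)\mapsto\rem_s(p)+\Pi_sh$ therefore have uniformly bounded right inverses. Apply them to the bounded sequence $\rem_s(f_s)$. We obtain a bounded sequence $p_s\in\mc R_{<D}$ with $p_s=f_s$ on $[\vec B_s]$, which is a contradiction.

\item Now let $\vec A$ and $t$ be arbitrary. We may assume $Y\ne\emptyset$. Sort the entries of $\vec B$ and split them into groups at every gap larger than $2t$. Let $\vec B^\circ$ be obtained by replacing each entry with the least entry of its group. Then $|\vec B-\vec B^\circ|_\infty\le2Nt$.

Corresponding entries of two matrices in $Y$ differ by at most $2t$, so they belong to the same group. Thus $\vec Z=\pi\star\vec B^\circ$ is the same matrix for all $\pi$ with $\pi\star\vec B\in Y$. Consequently
\[
\frac{Y-\vec Z}{2Nt}\subseteq\Big[\frac{\vec B-\vec B^\circ}{2Nt}\Big]\subseteq\Omega,\qquad|\vec Z-\vec A|_\infty\le(2N+1)t .
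\]
Apply the case already proved in the variables $(x-\vec Z)/(2Nt)$. The affine change between these variables and $(x-\vec A)/t$ has coefficients bounded in terms of $n$, and so has its inverse. On polynomials of degree at most $D$, the two coefficient norms are therefore equivalent, with constants depending only on $n$.\qedhere
\end{steps}
\end{proof}

We now prove Proposition~\ref{prop:moment}.

\begin{steps}
\item Let $\vec A\notin[\vec B]$. Number the points of $[\vec B]$ as $\vec X_1,\dots,\vec X_S$, with $S\le n!$, so that the distances $t_s=|\vec X_s-\vec A|_\infty$ are nondecreasing. Then $t_1\ge\ds(\vec A,\vec B)/n$ and $t_S\le2$. For each $s$, choose a position $e$ with $|(\vec X_s)_e-\vec A_e|=t_s$, and put
\[
l_s(x)=1-\frac{x_e-\vec A_e}{(\vec X_s)_e-\vec A_e}.
\]
We have $l_s(\vec A)=1$, $l_s(\vec X_s)=0$ and $\|l_s\|_{\vec A,t_s}=2$.

\item Let $C_0\ge1$ be a constant for Lemma~\ref{lem:interp}. We construct polynomials $h_s$ of degree at most $D$ with
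\begin{equation}\label{eq:hs}
h_s(\vec A)=1,\qquad h_s(\vec X_1)=\dots=h_s(\vec X_s)=0,\qquad\|h_s\|_{\vec A,t_s}\le(2C_0)^s(t_s/t_1)^D .
\end{equation}
Take $h_1=l_1$. Given $h_{s-1}$, expand $l_sh_{s-1}$ around $\vec A$ and assign each non-constant monomial to one of its variables. This gives
\[
l_sh_{s-1}=1+\sum_e(x_e-\vec A_e)f_e,\qquad\deg f_e\le D,
\]
with
\[
1+t_s\sum_e\|f_e\|_{\vec A,t_s}=\|l_sh_{s-1}\|_{\vec A,t_s}\le2\,(t_s/t_{s-1})^D\,\|h_{s-1}\|_{\vec A,t_{s-1}} .
\]
Let $p_e$ be the interpolant of $f_e$ given by Lemma~\ref{lem:interp} with $t=t_s$, and set $h_s=1+\sum_e(x_e-\vec A_e)p_e$. This polynomial has degree at most $D$ and agrees with $l_sh_{s-1}$ at $\vec A,\vec X_1,\dots,\vec X_s$. Its norm is at most $C_0\|l_sh_{s-1}\|_{\vec A,t_s}$, which proves \eqref{eq:hs}.

\item By \eqref{eq:hs}, $\|h_S\|_{\vec A,2}\le Ct_1^{-D}$. The invariant polynomial
\[
f(x)=\sum_{\pi\in S_n}h_S(\pi\star x)^2
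\]
satisfies $f(\vec A)\ge1$, $f(\vec B)=0$ and $\|f\|_{C^r}\le Ct_1^{-2D}$. Lemma~\ref{lem:smooth} now gives
\begin{equation}\label{eq:2D}
\dm(\vec A,\vec B)\ge c\,\ds(\vec A,\vec B)^{2D}.
\end{equation}

\item For $t>0$ up to the diameter of $\mc G(n)$, let
\[
\omega(t)=\min\{\dm(\vec A,\vec B):\vec A,\vec B\in\Omega,\ \ds(\vec A,\vec B)\ge t\}.
\]
This function is semialgebraic, nondecreasing and positive. Define $\alpha_n$ by $\omega(t)\sim ct^{\alpha_n}$ as $t\to0$. Then $\alpha_n$ is the least exponent for which $\dm\ge c\,\ds^{\alpha_n}$. By \eqref{eq:2D}, $\alpha_n\le2D\le(80+o(1))n^2$.

\item For the lower bound, put $p=\lfloor(n-1)/2\rfloor$ and $\ell=p(p+1)\ge n(n-2)/4$. Let $\vec B_\theta$ be the undirected bipartite graph with sides $\mathbb Z/p$ and $\mathbb Z/(p+1)$ in which the edge $\{i,j\}$ has attribute
\[
\cos\Big(\theta+\frac{2\pi i}p+\frac{2\pi j}{p+1}\Big).
\]
Add an isolated node if $n$ is even, and set all other entries to zero. Since $p$ and $p+1$ are coprime, cyclic shifts of the two sides carry $\vec B_\theta$ to $\vec B_{\theta+2\pi/\ell}$.

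If $|a|<\ell$, then $m_a(\vec B_\theta)$ is a trigonometric polynomial in $\theta$ of degree less than $\ell$ and with period $2\pi/\ell$. It is therefore constant. Each $m_a$ is homogeneous of degree $|a|$, so
\[
\dm(t\vec B_0,t\vec B_{\pi/\ell})\le Ct^\ell\qquad(0<t\le1).
\]
On the other hand, the value $1$ is an entry of $\vec B_0$ but not of $\vec B_{\pi/\ell}$. Hence $\ds(t\vec B_0,t\vec B_{\pi/\ell})=ct$ with $c>0$, and $\alpha_n\ge\ell$.\qed
\end{steps}

\subsection{Proof of Theorem~\ref{theo:holder}}\label{app:holder}

\begin{steps}
\item Under \ref{a:mom}, Lemma~\ref{lem:smooth} gives $d_P\le C\dm$. It also gives $|\Phi(g_1)-\Phi(g_2)|_2\le C_\Phi\,\dm(g_1,g_2)$ for every smooth invariant $\Phi$. Parts (ii) and (iii) follow from $\dm\le C\ds$ and the minimality of $\alpha_n$. For part (i), it remains to prove
\begin{equation}\label{eq:dP-dm}
d_P\ge c\,\dm .
\end{equation}

\item Let $K$ be the closure of
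\[
K_0=\Big\{\Big(\vec A,\vec B,\frac{\vec m(\vec A)-\vec m(\vec B)}{\dm(\vec A,\vec B)}\Big):\vec A,\vec B\in\Omega,\ \dm(\vec A,\vec B)>0\Big\}.
\]
The set $K_0$ is the graph of a semialgebraic map, so $K$ is compact and semialgebraic of dimension at most $2N$. For $\zeta=(\vec A,\vec B,\vec\xi)\in K$ and a smooth invariant $f$, define
\[
\Lambda_\zeta(f)=\sum_ac_a(f;\vec A,\vec B)\,\xi_a .
\]
By \eqref{eq:newton},
\begin{equation}\label{eq:secant}
\Lambda_\zeta(f)=\frac{f(\vec A)-f(\vec B)}{\dm(\vec A,\vec B)}\qquad\text{for }\zeta\in K_0 .
\end{equation}
In particular, $\Lambda_\zeta(m_a)=\xi_a$ on $K_0$, and by continuity on $K$. If $f_{\vec w}(x)$ is jointly smooth in $(x,\vec w)$, the integral formula for $c_a$ shows that $\Lambda_\zeta(f_{\vec w})$ is smooth in $(\zeta,\vec w)$. It also shows that $\Lambda_\zeta$ commutes with derivatives in $\vec w$.

\item Call a jointly smooth family of invariant functions $f_{\vec w}$ \emph{detecting} if, for each $\zeta\in K$, some $\vec w$ has $\Lambda_\zeta(f_{\vec w})\ne0$.

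Suppose that $\rho_e$ is smooth and is not a polynomial of degree at most $r$. Then the family \eqref{eq:orbit-sum} is detecting. Indeed,
\[
\partial_{\vec V}^a\Lambda_\zeta(u_{\vec V,b})\big|_{\vec V=0}=n!\,\rho_e^{(|a|)}(b)\,\xi_a ,
\]
and this is nonzero for suitable $a$ and $b$, since $|\vec\xi|_2=1$ and $|a|\le r$.

If also $\rho_i$ is smooth and not constant, then $\{\psi(\,\cdot\,;\vec w):\vec w\in\mc W_k\}$ is detecting for each $k\ge n$. This family contains the functions $\rho_i(s\,u_{\vec V,b}+b')$, whose derivative at $s=0$ is $\rho_i'(b')\,u_{\vec V,b}$.

\item Let $f_{\vec w}$ be detecting, and let $\nu$ be a measure of full support on its parameter space. Each $\zeta\in K$ has a neighbourhood $O$ and a parameter ball $Q$ such that $|\Lambda_{\zeta'}(f_{\vec w})|$ is bounded away from zero on $O\times Q$. Cover $K$ by finitely many of these neighbourhoods. By \eqref{eq:secant}, there is a compact set $Q_1$ of parameters such that
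\begin{equation}\label{eq:integrated}
\int_{Q_1}\big(f_{\vec w}(\vec A)-f_{\vec w}(\vec B)\big)^2\,d\nu(\vec w)\ge c\,\dm(\vec A,\vec B)^2\qquad\forall\,\vec A,\vec B\in\Omega .
\end{equation}
For smooth activations, take $\nu$ to be the restriction of $P$ to $\mc W_k$. This proves \eqref{eq:dP-dm} in the first case of \ref{a:P}.

\item In the second case, $P$ has a positive continuous density on $\mc W_k$. Choose a smooth, compactly supported probability density $\phi$ such that $\tilde\rho_e=\rho_e*\phi$ is not a polynomial of degree at most $r$ and $\tilde\rho_i=\rho_i*\phi$ is not constant. Any $\phi$ with small enough support around $0$ will do, because polynomials of bounded degree are closed under locally uniform limits.

Apply \eqref{eq:integrated}, with Lebesgue measure, to the family \eqref{eq:orbit-sum} built from $\tilde\rho_e$. Its members are $\int u_{\vec V,b-t}\,\phi(t)\,dt$. By Jensen's inequality, there is a compact box $Q_2$ of parameters $\vec\theta_F$ such that
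\begin{equation}\label{eq:inner}
\int_{Q_2}|\vec u(\vec A;\vec\theta_F)-\vec u(\vec B;\vec\theta_F)|_2^2\,d\vec\theta_F\ge c\,\dm(\vec A,\vec B)^2 .
\end{equation}
Choose $b_0$ with $\tilde\rho_i'(b_0)\ne0$. Since $\vec u$ is bounded on $\Omega\times Q_2$, there is $s_0>0$ such that, for $|\vec s|_2\le s_0$, all values $\langle\vec s,\vec u\rangle+b_0$ lie in an interval on which $|\tilde\rho_i'|\ge c$. Write $\vec w_t=(k,\vec\theta_F,(\vec s,b_0-t))$. The mean value theorem, \eqref{eq:psi} and Jensen's inequality give
\[
c\,\big\langle\vec s,\vec u(\vec A;\vec\theta_F)-\vec u(\vec B;\vec\theta_F)\big\rangle^2
\le\int\big(\psi(\vec A;\vec w_t)-\psi(\vec B;\vec w_t)\big)^2\phi(t)\,dt .
\]
Integrate over $|\vec s|_2\le s_0$ and $\vec\theta_F\in Q_2$. By \eqref{eq:inner}, the left-hand side becomes at least $c\,\dm^2$. The right-hand side becomes at most $Cd_P^2$, because the density of $P$ is bounded below on compact sets. This proves \eqref{eq:dP-dm}.\qed
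\end{steps}

\subsection{Proof of Theorem~\ref{theo:finite}}

\begin{steps}
\item Condition on the sampled orders, and renumber the features so that $k_1,\dots,k_{2N+1}\ge n$. For $j\le2N+1$ and $\vec w\in\mc W_{k_j}$, put
\[
G_j(\zeta,\vec w)=\Lambda_\zeta\big(\psi(\,\cdot\,;\vec w)\big).
\]
This function is smooth. It is analytic in $\vec w$, by the integral formula for $c_a$. For each $\zeta\in K$, step 3 of Appendix~\ref{app:holder} shows that $G_j(\zeta,\cdot)$ is not identically zero. At each of its zeros it therefore vanishes to finite order, so some multi-index $\beta_j$ satisfies
\begin{equation}\label{eq:transverse}
\partial_{\vec w}^{\beta_j}G_j(\zeta,\vec w_j)=0,\qquad\nabla_{\vec w}\partial_{\vec w}^{\beta_j}G_j(\zeta,\vec w_j)\ne0 .
\end{equation}

\item Write $K$ as a finite union of smooth manifolds of dimension at most $2N$. Fix one of them, $K'$, and fix $\beta_1,\dots,\beta_{2N+1}$. The gradients in \eqref{eq:transverse} involve disjoint groups of variables. Hence these conditions, imposed for all $j$, define a submanifold of $K'\times\prod_j\mc W_{k_j}$ of codimension $2N+1$. Its dimension is less than that of $\prod_j\mc W_{k_j}$, so its projection to that space has measure zero.

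There are countably many choices of $K'$ and of the $\beta_j$. Almost surely, then, no $\zeta\in K$ has $G_j(\zeta,\vec w_j)=0$ for all $j$.

\item For such a sample, the continuous function $\sum_jG_j(\zeta,\vec w_j)^2$ has a positive minimum on $K$. By \eqref{eq:secant}, $|\vec z(g_1)-\vec z(g_2)|_2\ge c\,\dm(g_1,g_2)$. The reverse inequality follows from Lemma~\ref{lem:smooth}, and the H\"older bound from Proposition~\ref{prop:moment}. Under \ref{a:P} and \ref{a:mom}, Appendix~\ref{app:holder} gives $c\,\dm\le d_P\le C\dm$, which proves the last assertion.\qed
\end{steps}

\end{document}
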